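# The exact minimax prediction risk of sparse principal component regression

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Suppose that a phenotype is driven by $d$ latent factors which load on only $s$ of $p$ genes. Ding, Zentner and McDonald bounded the prediction error of a sparse principal component regression in this model by $O_P((s^2+d)\log p/n)$. General sparse regression theory lowers the order to $s\log(p/s)/n$, but it makes no use of the factors.

**Results:** We find the minimax prediction error up to a factor $1+o(1)$, as a function of the smallest leverage $\tau$ of an active gene. The number of factors may grow. Below a critical leverage, the error is the value of a log-determinant program. At $\tau=0$ it is $2\sigma_*^2(s-d)\log(p/s)/n$, where $\sigma_*^2$ is strictly smaller than the noise variance $\sigma^2$. Above the critical leverage, the error is $\{\sigma^2d+\sigma_*^2(s-d)\}/n$. One estimator attains both values without knowing $\tau$, provided $s(d+\log p)=o(n)$. It runs in polynomial time whenever the earlier bound tends to zero.

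## 1 Introduction

Expression studies measure many more transcripts than patients, and the transcripts relevant to a phenotype tend to vary together. A simple model for such data has a few latent factors, which load on a small set of genes and also drive the phenotype.

Ding, Zentner and McDonald [9] proposed SuffPCR for this model. It estimates a row-sparse principal subspace from the expression matrix and regresses the phenotype on the resulting components. Their main theorem assumes $n>(s^2+d)\log p$ and a lower bound on the *leverage*, or squared loading norm, of each active gene. It states that
$$
\frac1n\|\mathbf X(\hat\beta-\beta)\|^2=O_P\!\left(\frac{(s^2+d)\log p}{n}\right).\tag{1}
$$
We determine how small this error can be, including its leading constant and its dependence on the leverage bound.

### 1.1 Recent related work

Replacing $s^2$ by $s$ in (1) requires no new idea. The coefficient vector is sparse, so the lasso and SLOPE attain the order $s\log(p/s)/n$ [3]. Optimal rates for sparse principal subspaces are also known [5, 7, 22].

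The closest sharp results concern sparse regression with nearly isotropic designs. Su and Candès [19] obtained the minimax value $2\sigma^2s\log(p/s)/n$. Ndaoud [15, 16] added a lower bound on the nonzero coefficients. He showed that the risk stays at this value until the bound reaches a threshold, and then drops to $\sigma^2s/n$. In those problems the design says nothing about the coefficients. Butucea et al. [6] study the related problem of selecting groups of Gaussian means.

In fixed dimension, the efficiency gained when the coefficients lie in an eigenspace of the design is known from predictor envelopes [8]. The matrix $J$ below, and the error when the active genes are known, are special cases of the envelope variance formula. Zhu and Su [24] prove oracle properties for sparse envelopes. Analyses of principal component regression (PCR) without sparsity include [4, 11, 23]. We know of no earlier result giving the exact minimax error in the model of [9].

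### 1.2 Contributions

1. We prove matching upper and lower bounds for the in-sample and out-of-sample error. They cover every leverage bound outside a critical window.
2. We show that the factors lower the constant of sparse regression. With several factors, the risk can also decrease continuously before it drops.
3. We replace the sample size requirement behind (1) by $s(d+\log p)=o(n)$.
4. For bounded $d$, we prove that every method which chooses its components from $\mathbf X$ alone loses an explicit factor. This covers SuffPCR and PCR based on any other sparse PCA estimator.

Section 2 derives the risk formula and the estimator. Section 3 evaluates the formula, Section 4 states the theorems, and Section 5 lists their limitations. Proofs are in the Appendix.

**Notation.** The data are $\mathbf X\in\mathbb R^{n\times p}$, with columns $\mathbf x_j$, and $y\in\mathbb R^n$. The uncentered sample covariance of the observations in use is $\hat\Sigma$. A subscript $T$ restricts to the genes in $T$, with zeros filled in when dimensions require it. A subscript $-j$ omits gene $j$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is Frobenius, and $\|x\|_G^2=x^\top Gx$. For sequences, $\sim$ means that the ratio tends to one. We put
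$$
\ell=\log(p/s),\qquad b=\log p+\sqrt{d\log p}.
$$

## 2 Motivation and methodology

Each observation follows
$$
Y=X^\top\beta+\epsilon,\qquad \Sigma=\operatorname{Cov}(X)=\sigma_x^2(I+V\Theta V^\top),\qquad \beta=V\gamma/\sigma_x.\tag{2}
$$
Here $X$ and $\epsilon$ are independent centered Gaussians, and $\operatorname{Var}\epsilon=\sigma^2$. The $d\times d$ matrix $\Theta$ is positive definite. The matrix $V$ has orthonormal columns and rows $v_j\in\mathbb R^d$. Its nonzero rows satisfy $\|v_j\|^2\ge\tau$. Define
$$
L=I+\Theta,\qquad J_0=\Theta^2L^{-1},\qquad J=J_0+\gamma\gamma^\top/\sigma^2,
$$
$$
\kappa=\gamma^\top J_0^{-1}\gamma,\qquad \sigma_*^2=\gamma^\top J^{-1}\gamma=\left(\frac1{\sigma^2}+\frac1\kappa\right)^{-1}.
$$

### 2.1 The information in one gene

The following identity shows how to combine the phenotype with the other genes when testing a new gene.

**Proposition 1.** *Let $\sigma_x=1$, $H=I-L^{-1}-\gamma\gamma^\top/\sigma^2$, and*
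$$
W=HV^\top X+\gamma Y/\sigma^2=(I-L^{-1})V^\top X+\gamma\epsilon/\sigma^2.
$$
*Then $\operatorname{Cov}(W)=J$, $\operatorname{Cov}(W,X)=\Theta V^\top$ and $\operatorname{Cov}(W,Y)=L\gamma$. For a set $T$ with complement $U$, put $W_T=HV_T^\top X_T+\gamma Y/\sigma^2$. Given $(X_T,Y)$,*
$$
X_U\sim N\big(V_U(I-HV_U^\top V_U)^{-1}W_T,\ (I-V_UHV_U^\top)^{-1}\big).
$$

The covariances follow from (2). For the conditional law, minus twice the log density is $X^\top(I-VHV^\top)X-2YX^\top V\gamma/\sigma^2$, up to terms free of $X$. Complete the square in $X_U$.

Thus regressing a gene of small leverage on $W$ estimates $a_j=\sqrt n\,v_j$ with covariance about $J^{-1}$.

### 2.2 Genes that cannot be found

Suppose that $a_j$ is drawn from $N(0,K)$. The Kullback–Leibler divergence between the resulting regression estimate and that of an inactive gene is about
$$
D_J(K)=\tfrac12\{\operatorname{tr}(JK)-\log\det(I+JK)\}.
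$$
Heuristically, the gene stays hidden among $p/s$ candidates if $D_J(K)<\ell$. Omitting it costs $(\gamma^\top a_j)^2/n$. This suggests the definitions
$$
\begin{aligned}
t_*&=\max\{\operatorname{tr}K:\ K\succeq0,\ D_J(K)\le\ell\},\\
M(t)&=\max\{\gamma^\top K\gamma:\ K\succeq0,\ D_J(K)\le\ell,\ \operatorname{tr}K\ge t\}.
\end{aligned}\tag{3}
$$
We will prove that the minimax error is
$$
R=\begin{cases}
(s-d)\,M(n\tau)/n&\text{if }\limsup n\tau/t_*<1\quad\text{(subcritical)},\\[2pt]
\{\sigma^2d+\sigma_*^2(s-d)\}/n&\text{if }\liminf n\tau/t_*>1\quad\text{(supercritical)}.
\end{cases}\tag{4}
$$
Our tests use the thresholds
$$
h_r(G;J)=\max\{\operatorname{tr}(GK):\ K\succeq0,\ D_J(K)\le r\},
$$
which Lemma 1 reduces to a one-dimensional minimization. Deriving weighted chi-square tests and least favorable priors from one extremal problem is classical in minimax testing [13].

### 2.3 The estimator

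Algorithm 1 finds a seed set of strong genes, uses it to estimate $W$, and tests the remaining genes. Growing a seed in this way follows two-stage sparse PCA [5, 7]. The pilot estimate in step 2 is specified in Section 4.

**Algorithm 1.** *Input:* $\mathbf X$, $y$, $d$ and a batch size $m$.

1. Split the sample into batches of sizes $m$, $m$ and $N=n-2m$.
2. On batch 1, compute an orthonormal pilot $\tilde V\in\mathbb R^{p\times d}$ with rows $\tilde v_j$. Let $\hat\sigma_x^2$ be the median diagonal entry of $\hat\Sigma$. Divide all features by $\hat\sigma_x$.
3. On batch 2, let $\Pi_j$ project onto the columns of $\mathbf X_{-j}\tilde V_{-j}$. Set
$$T_0=\{j:\ \|\tilde v_j\|>1/2\ \text{ or }\ \|\Pi_j\mathbf x_j\|^2>d+5b\}.$$
4. From now on use batch 3. Let $\hat V$ hold the $d$ leading eigenvectors of $\hat\Sigma_{T_0T_0}$, and let $\hat L=\hat V^\top\hat\Sigma\hat V$. Regress $y$ on $\mathbf X\hat V$ to get coefficients $\hat\gamma$ and mean squared residual $\hat\sigma^2$.
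5. Put
$$\hat{\mathbf W}=\mathbf X\hat V(I-\hat L^{-1})+(y-\mathbf X\hat V\hat\gamma)\hat\gamma^\top/\hat\sigma^2,\qquad \hat J=\hat{\mathbf W}^\top\hat{\mathbf W}/N.$$
For $j\notin T_0$, put $z_j=\hat J^{-1}\hat{\mathbf W}^\top\mathbf x_j/\sqrt N$. Obtain $T$ from Algorithm 2.
6. Let $\hat\beta^{\rm LS}$ be least squares on $T$, and let $\hat\Pi$ project onto the $d$ leading eigenvectors of $\hat\Sigma_{TT}$. Put $\hat\kappa=\hat\gamma^\top\hat L(\hat L-I)^{-2}\hat\gamma$ and $\hat\omega=\hat\kappa/(\hat\kappa+\hat\sigma^2)$.
7. Return $\hat\beta=\hat\omega\,\hat\beta^{\rm LS}+(1-\hat\omega)\,\hat\Pi\hat\beta^{\rm LS}$ in the original units, or zero if a step is undefined.

The output is a weighted average of least squares and PCR on the selected genes.

**Algorithm 2.**

1. Let $\mathcal N=\{i/b:\ i=1,\dots,\lceil\log^2p\rceil\}$ and $\hat G_\nu=\hat\gamma\hat\gamma^\top+\nu I$.
2. For $k=1,\dots,p$, put $r_k=\log(p/k)+\sqrt{\log p}$ and
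$$F_k=\{j\notin T_0:\ z_j^\top\hat G_\nu z_j-\operatorname{tr}(\hat G_\nu\hat J^{-1})>h_{r_k}(\hat G_\nu;\hat J)\text{ for some }\nu\in\mathcal N\}.$$
3. Let $\hat k$ be the largest $k$ with $|F_k|\ge k$, or $1$ if there is none. Return $T=T_0\cup F_{\hat k}$.

The last step is the Benjamini–Hochberg rule, used to adapt to sparsity as in [1].

## 3 Analytical evaluations

Program (3) has simple limits for few and for many factors.

**Proposition 2.** *Under the assumptions of Section 4, $t_*\asymp b$ and $M(0)\sim2\sigma_*^2\ell$. If $\limsup t/t_*<1$, the following also hold.*

*(a) If $d=o(\log p)$, then $t_*\sim2\ell/\lambda_{\min}(J)$ and*
$$M(t)\sim\max\{(\gamma^\top a)^2:\ a^\top Ja\le2\ell,\ \|a\|^2\ge t\}.$$

*(b) If $d/\log p\to\infty$, then $t_*\sim2\sqrt\ell\,\|J^{-1}\|_F$ and $M(t)\sim2\sigma_*^2\ell\,(1-t^2/t_*^2)$.*

With $x=n\tau/t_*<1$, this gives three different shapes for the risk.

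| Factors | Leading term of $nR/\{2(s-d)\ell\}$ |
|---|---|
| $d=1$ | $\sigma_*^2$ |
| $2\le d=o(\log p)$, with $\Theta$ a multiple of $I$ | $\min\{\sigma_*^2,\ \sigma^2(1-x)\}$ |
| $d/\log p\to\infty$ | $\sigma_*^2(1-x^2)$ |

The risk decreases because a gene can be detected through loadings that contribute nothing to its coefficient. A larger $\tau$ therefore leaves less room to hide a predictive effect.

## 4 Theoretical guarantees

All parameters may vary with $n$, and $c_0\in(0,1)$ is fixed.

- **A1.** The $n$ observations are independent and identically distributed.
- **A2.** They follow the Gaussian model (2).
- **A3.** The numbers $\sigma$, $\sigma_x$, $\|\gamma\|$ and the eigenvalues of $\Theta$ lie in $[c_0,1/c_0]$.
- **A4.** The set $S=\{j:v_j\ne0\}$ has at most $s$ elements, and $\|v_j\|^2\ge\tau$ on $S$. Here $0\le\tau\le d/s$.
- **A5.** $s\to\infty$, $d\le(1-c_0)s$ and $s\le p^{1-c_0}$.
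- **A6.** $s(d+\log p)=o(n)$.

This is the model of [9], whose proof also uses $\beta\in\operatorname{col}(V)$. Their leverage bound is written $2\tau$, and we allow it to be zero. Leverages sum to $d$, so a bound larger than $d/s$ would merely reduce $s$. Assumption A5 specifies the asymptotic regime in which we compute constants.

We require the batch size and the pilot to satisfy
$$
m=o(n),\qquad ns(d+\log p)=o(m^2),\qquad \|\tilde V\tilde V^\top-VV^\top\|=o_P(1).\tag{5}
$$
The loss $\mathcal L$ may be either $\|\mathbf X(\hat\beta-\beta)\|^2/n$ or $\|\hat\beta-\beta\|_\Sigma^2$.

**Theorem 1.** *Assume A1–A6 and (5). In both cases of (4), Algorithm 1 satisfies*
$$
\mathcal L\le(1+o_P(1))\,R.
$$

The algorithm does not use $\tau$. Taking $\tau=0$ therefore shows that $\mathcal L\le(2+o_P(1))\sigma_*^2(s-d)\ell/n$ whatever the leverages are.

For the converse, fix $\Theta,\gamma,\sigma,\sigma_x$. Let $\mathcal P$ contain the laws (2) with any $V$ allowed by A4, and with $\gamma$ replaced by any vector within distance $\sqrt{s\log p/n}$ of it. The value $R$ varies by a factor $1+o(1)$ over $\mathcal P$ (Appendix A.1). Theorem 1 holds along every parameter sequence, hence uniformly over $\mathcal P$.

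**Theorem 2.** *Assume A1–A6. In both cases of (4), and for every $\alpha>0$,*
$$
\inf_{\hat\beta}\ \sup_{P\in\mathcal P}P\{\mathcal L\ge(1-\alpha)R\}\to1.
$$
*Suppose also that $\tau=0$ and $d$ is bounded. Restrict $\hat\beta$ to lie in a $d$-dimensional subspace computed from $\mathbf X$ alone. Then the same statement holds with $(1+\kappa/\sigma^2)R$ in place of $R$.*

For example, when $\kappa=\sigma^2$, SuffPCR has at least twice the minimax error, however its sparse PCA step is improved.

It remains to supply a pilot. In (b) and (c) below, $\bar s\ge s$ is a known bound with $\bar s\log p=o(m)$.

**Proposition 3.** *Under A1–A6, a pilot satisfying the last condition of (5) can be computed*

*(a) in polynomial time, if $s^2\log p=o(m)$;*

*(b) in polynomial time, if $d$ is fixed and both the gaps between the eigenvalues of $\Theta$ and the components of $\gamma$ along its eigenvectors are bounded away from zero;*

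*(c) by exhaustive search, with no further assumption.*

For (b) and (c) one can take $\bar s\asymp s$ and $m=\lceil n\{s(d+\log p)/n\}^{1/4}\rceil$. So A1–A6 suffice for $R$ to be the minimax error. If the bound (1) tends to zero, then A6 holds and (a) applies with $m=\lceil n(s^2\log p/n)^{1/4}\rceil$. Theorem 1 improves the order in (1) by a factor $s$ in the subcritical case, and by $s\log p$ in the supercritical case.

## 5 Discussion

The phenotype and the other genes are separate sources of information about a coefficient, and their precisions $1/\sigma^2$ and $1/\kappa$ add. Program (3) gives the largest predictive effect that can escape both.

Like (1), our upper bound holds in probability. It relies on Gaussian data with isotropic feature noise and bounded spikes. We do not determine the risk in the window $n\tau/t_*\to1$. Outside cases (a) and (b) of Proposition 3, we do not claim polynomial time, and conditional hardness results for sparse PCA [10] suggest an obstacle there. We have not evaluated the estimator numerically.

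## Appendix A: Proofs

By rescaling, take $\sigma_x=1$. Constants $c,C$ may depend on $c_0$, on the distance of $n\tau/t_*$ from one, and on any fixed $\alpha$ in use. The eigenvalues of $J$ and $J_0$ are of order one. Also $\ell\asymp\log p$ and $b^2\asymp\ell(d+\ell)$.

We use Weyl's inequality and two other standard facts [20, Chapter 4].

- **Davis–Kahan.** If a symmetric matrix has a gap of at least $c$ after its $d$th eigenvalue, a perturbation $E$ moves its leading rank-$d$ projector by $O(\|E\|)$. Suitably rotated orthonormal bases are equally close.
- **(F).** For $n$ centered Gaussian vectors in $\mathbb R^k$ with covariance $\Xi$, and $k+x\le n$, the sample covariance is within $C\|\Xi\|\sqrt{(k+x)/n}$ of $\Xi$ with probability at least $1-2e^{-x}$.

By a union bound, all principal submatrices of size $O(s)$ of the sample covariance of $(X,Y)$ have error $O_P(\sqrt{s\log p/n})$ simultaneously.

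### A.1 The convex program

The tail calculations below are those of [14], with the Chernoff bound kept exact.

**Lemma 1.** *Let $G\succeq0$ be nonzero, $A=J^{-1/2}GJ^{-1/2}$ and $h_r=h_r(G;J)$.*

*(i) $h_r=\min_{0<x<1/\|A\|}\{2r-\log\det(I-xA)\}/x-\operatorname{tr}A$.*

*(ii) $\max\{2r\|A\|,\,2\sqrt r\|A\|_F\}\le h_r\le2r\|A\|+2\sqrt r\|A\|_F$.*

*(iii) $\sqrt x\,h_r\le h_{xr}\le x\,h_r$ for $x\ge1$.*

*(iv) Let $z\sim N(\mu,J^{-1})$ and $Q=z^\top Gz-\operatorname{tr}A$. If $\mu=0$, then $P(Q\ge h_r)\le e^{-r}$. If $q=\|\mu\|_G^2\ge(1+2\alpha)h_r$, then*
$$P\{Q\le(1+\alpha)h_r\}\le\exp(-c_\alpha rq/h_r).$$

*Proof.* A change of variables reduces to $J=I$ and $G=A$. The concave function $x\operatorname{tr}(AK)-2D_I(K)$ is maximized at $K_x=(I-xA)^{-1}-I$. Its maximum is $-\log\det(I-xA)-x\operatorname{tr}A$. This gives "$\le$" in (i), with equality at the $x$ for which $D_I(K_x)=r$.

Since $-\log(1-u)-u\le u^2/\{2(1-u)\}$, part (i) gives
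$$h_r\le \frac{2r}{x}+\frac{x\|A\|_F^2}{2(1-x\|A\|)}.$$
Taking $1/x=\|A\|+\|A\|_F/(2\sqrt r)$ proves the upper bound in (ii).

The function $2D_I$ sums $f(k)=k-\log(1+k)\le\min(k,k^2/2)$ over the eigenvalues. So $2r\,uu^\top$ is feasible for every unit vector $u$, and so is $2\sqrt rA/\|A\|_F$. This proves the lower bound. Part (iii) follows from $xf(k)\le f(xk)\le x^2f(k)$ for $x\ge1$.

For $\mu=0$, apply Markov's inequality to $e^{xz^\top Az/2}$ at the minimizer in (i). For general $\mu$ and $x>0$, the Gaussian moment generating function gives
$$\log Ee^{-x(Q-q)}\le x^2(\|A\|_F^2+2q\|A\|).$$
By (ii) and $q\ge h_r$, this implies $P(Q\le q-u)\le\exp\{-ru^2/(5qh_r)\}$. Take $u=\alpha q/(1+2\alpha)$. ∎

The next lemma is a case of the rank bound in [18].

**Lemma 2.** *For $K\succeq0$ there is a vector $u$ with $\|u\|^2=\operatorname{tr}K$, $u^\top Ju=\operatorname{tr}(JK)$ and $(\gamma^\top u)^2\ge\gamma^\top K\gamma$.*

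*Proof.* Maximize $\gamma^\top K'\gamma$ over the compact convex set of $K'\succeq0$ with the same two traces. Choose a maximizer that is an extreme point. If its rank were at least two, the symmetric matrices acting on its range would form a space of dimension at least three. Some nonzero $E$ in this space would satisfy $\operatorname{tr}E=\operatorname{tr}(JE)=0$. Then $K'\pm xE$ would be feasible for small $x$, a contradiction. ∎

Write $G_\nu=\gamma\gamma^\top+\nu I$ and $h(\nu)=h_\ell(G_\nu;J)$. Lemma 1(ii) gives
$$
t_*\asymp b,\qquad M(0)\sim2\sigma_*^2\ell,\qquad c(1+\nu)\ell\le h(\nu)\le M(0)+\nu t_*.\tag{6}
$$
The function $M$ is concave, nonnegative and nonincreasing on $[0,t_*]$. Hence
$$
M(t)\le M(t')\le\frac{t_*-t'}{t_*-t}\,M(t)\qquad(0\le t'\le t<t_*).\tag{7}
$$
In the subcritical case it follows that $M(N\tau)\sim M(n\tau)\asymp\ell$. For $t<t_*$ the trace constraint is strictly feasible, so Lagrange duality gives
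$$
M(t)=\min_{\nu\ge0}\{h(\nu)-\nu t\}.\tag{8}
$$
Since $h(\nu)\ge\nu t_*$, every minimizer satisfies $\nu\le M(0)/(t_*-t)$.

*Stability.* The quantity $D_J(K)=D_I(K^{1/2}JK^{1/2})$ increases with $J$. An $o(1)$ change in $J$ therefore leaves the set $\{D_J\le r\}$ between its dilations by $1\pm o(1)$. For $r\asymp\ell$, the elements of this set have norm $O(\ell)$. So an $o(1)$ change in $\gamma$ alters $\gamma^\top K\gamma$ by $o(\ell)$. By (6) and (7), such changes multiply $h_r(G_\nu;J)$, $t_*$ and $R$ by $1+o(1)$, uniformly in $\nu$.

*Proof of Proposition 2.* The first claims are in (6).

For (a), use $0\le\log\det(I+JK)\le d\log\{1+\operatorname{tr}(JK)/d\}$. It places $\{D_J\le\ell\}$ between $\{\operatorname{tr}(JK)\le2\ell\}$ and its dilation by $1+o(1)$. Now apply Lemma 2 and (7).

For (b), the value of $t_*$ follows from Lemma 1(ii). Replace $K$ by $J^{1/2}KJ^{1/2}$ as the variable. Put $g=J^{-1/2}\gamma/\sigma_*$, a unit vector, and $r=t^2/(4\|J^{-1}\|_F^2)$. The objective becomes $\sigma_*^2g^\top Kg$. The matrix
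$$2(\ell-r)gg^\top+2\sqrt r\,J^{-1}/\|J^{-1}\|_F$$
is feasible, because $D_I(K_1+K_2)\le\frac12\operatorname{tr}K_1+\frac14\|K_2\|_F^2$. Thus $M(t)\ge2\sigma_*^2(\ell-r)$.

Conversely, let $K$ be feasible, let $k=g^\top Kg$, and let $K'$ be the compression of $K$ to $g^\perp$. Fischer's determinant inequality gives $f(k)/2+D_I(K')\le\ell$. The matrix $K-K'$ has rank at most two and norm $O(\ell)$. So Lemma 1(ii) gives
$$t\le\operatorname{tr}(J^{-1}K')+O(\ell)\le2\sqrt{D_I(K')}\,\|J^{-1}\|_F+O(\ell).$$
Hence $D_I(K')\ge r-o(\ell)$ and $k\le2(\ell-r)+o(\ell)$. ∎

### A.2 The upper bound

**Lemma 3.** *We have $\hat\sigma_x^2=1+O_P(m^{-1/2})$. With probability tending to one, $T_0\subseteq S$ and $\max_{j\notin T_0}\|v_j\|^2\le Cb/m$.*

*Proof.* An inactive gene has $|\hat\Sigma_{jj}-1|>x/\sqrt m$ with probability at most $2/x^2$. With probability at least $1-8/x^2$, this happens for at most a quarter of the inactive genes. Since $s=o(p)$, the first claim follows. Moreover $d/\sqrt m=o(b)$. So in the original units, the threshold in step 3 lies in $[d+4b,\,d+6b]$ with probability tending to one.

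Condition on batch 1, and rotate $\tilde V$ so that $\|\tilde V-V\|=o_P(1)$. If $j\notin S$, then $\|\tilde v_j\|\le\|\tilde V-V\|$ and $\|\Pi_j\mathbf x_j\|^2$ has the $\chi^2_d$ law. By Lemma 1, it exceeds $d+4b$ with probability at most $p^{-2}$.

Let $j\in S$ with $\|\tilde v_j\|\le1/2$, and put $\phi=\tilde V_{-j}^\top X_{-j}$. The eigenvalues of $\operatorname{Cov}(\phi)$ are of order one. Also
$$\operatorname{Cov}(\phi,X_j)=(\tilde V^\top V-\tilde v_jv_j^\top)\Theta v_j$$
has norm at least $c\|v_j\|$. The variance $\varsigma^2=\operatorname{Var}(X_j\mid\phi)$ lies in $[1,C]$, because $I\preceq\Sigma\preceq CI$.

Given the $m$ copies of $\phi$, the variable $\|\Pi_j\mathbf x_j\|^2/\varsigma^2$ is noncentral $\chi^2_d$. Its noncentrality is at least $cm\|v_j\|^2$, except with probability $e^{-cm}$. If $m\|v_j\|^2>Cb$ for a large $C$, Lemma 1(iv) shows that $j$ is missed with probability at most $p^{-2}+e^{-cm}$. A union bound finishes the proof. ∎

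From now on work on this event, and put $\eta^2=sb/m$. By (5),
$$
\|V_{T_0^c}\|\le C\eta\to0,\qquad \eta^2\,nb/m=o(\ell).\tag{9}
$$
In particular $|T_0|\ge d$. In this subsection, let $a_j=\sqrt N v_j$ and $\omega=\kappa/(\kappa+\sigma^2)$. Let $\mathcal F$ be generated by batches 1 and 2 together with $(\mathbf X_{T_0},y)$ from batch 3. The output is unchanged when the columns of $\hat V$ are rotated, so we may choose the rotation closest to $V$.

**Lemma 4.** *The estimates $\hat J,\hat\gamma,\hat\omega$ are within $o_P(1)$ of $J,\gamma,\omega$. Given $\mathcal F$, the score $z_j$ has law $N(\mu_j,\varsigma_j^2\hat J^{-1})$, where, uniformly in $j\notin T_0$,*
$$\|\mu_j-a_j\|+\|\hat\gamma-\gamma\|\,\|a_j\|=o_P(\sqrt\ell),\qquad \varsigma_j^2=1+O_P(m^{-1/2}+\|v_j\|^2).$$

*Proof.* Apply (F) to $(X_S,Y)$, and use (9) and Davis–Kahan. This gives $\|\hat V-V\|=O_P(\eta)$. The same bound follows for the errors of $\hat L,\hat\gamma,\hat\sigma^2$ and $\hat\omega$.

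Let $\mathbf W$ and $\mathbf W_{T_0}$ stack the $N$ copies of the vectors in Proposition 1. These two matrices and $\hat{\mathbf W}$ equal $(\mathbf X_S,y)$ times coefficient matrices that differ by $O_P(\eta)$. So they differ by $O_P(\eta\sqrt N)$, and $\|\hat J-J\|=O_P(\eta)$.

The set $T_0$ is independent of batch 3. Proposition 1 therefore gives the conditional law, the bound on $\varsigma_j^2$, and
$$\mu_j=\hat\sigma_x^{-1}\hat J^{-1}\,\frac{\hat{\mathbf W}^\top\mathbf W_{T_0}}N\,(I-V_{T_0^c}^\top V_{T_0^c}H)^{-1}a_j.$$
The matrix acting on $a_j$ is $I+O_P(\eta)$. Finally, $\eta^2\|a_j\|^2\le C\eta^2nb/m=o(\ell)$. ∎

**Lemma 5.** *With probability tending to one, $|T\setminus S|\le s/\log^2p$. In the subcritical case, $\|\beta_{T^c}\|^2\le(1+o_P(1))R$. In the supercritical case, $|S\setminus T|=O_P(s/\log^2p)$ and $\|\beta_{T^c}\|^2=o_P(s/n)$.*

*Proof.* Write $\hat h=h_{r_k}(\hat G_\nu;\hat J)$. Let $Q$ be the statistic of Lemma 1(iv), formed from $z_j/\varsigma_j$, $\hat G_\nu$ and $\hat J$. Lemma 1(ii) gives $\operatorname{tr}(\hat G_\nu\hat J^{-1})\le\sqrt{d/r_k}\,\hat h$. So the test in Algorithm 2 has the form
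$$Q>(1+\delta)\hat h,\qquad|\delta|\le|\varsigma_j^{-2}-1|\,\big(1+\sqrt{d/r_k}\big).$$

*Inactive genes.* Here $r_k|\delta|=O_P(b/\sqrt m)=o_P(\sqrt{\log p})$, uniformly in $j,k,\nu$. By Lemma 1(iii) and (iv), each test rejects with conditional probability at most $\exp\{-(1-|\delta|)^2r_k\}$. Thus, on an event of probability tending to one,
$$E(|F_k\setminus S|\mid\mathcal F)\le k/\log^3p\qquad\text{for all }k.$$

The sets $F_k$ increase with $k$. If $\hat k>2s$, then $|F_k\setminus S|\ge k/4$ for the smallest $k\ge\hat k$ of the form $\min(2^i,p)$. There are $O(\log p)$ such values, so Markov's inequality gives $P(\hat k>2s)\to0$. Otherwise $|T\setminus S|\le|F_{2s}\setminus S|=O_P(s/\log^3p)$.

*Active genes.* Let $k_0=\lceil s/\log^2p\rceil$, so that $r_{k_0}\sim\ell$ and $r_1\asymp\ell$. For $k\in\{1,k_0\}$, Lemmas 3 and 4 and the stability of $h_r$ give
$$\delta=o_P(1),\qquad\hat h\le(1+o_P(1))\,h_{r_k}(G_\nu;J),\qquad\|\mu_j\|_{\hat G_\nu}\ge\|a_j\|_{G_\nu}-o_P\big(\sqrt{(1+\nu)\ell}\big),$$
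uniformly in $j\notin T_0$ and $\nu$. The last error is $o_P(\sqrt{h(\nu)})$ by (6). Fix $\alpha>0$. By Lemma 1(iii) and (iv), on an event of probability tending to one, for all $j\notin T_0$ and $\nu\in\mathcal N$,
$$
\begin{aligned}
\|a_j\|_{G_\nu}^2\ge(1+\alpha)h(\nu)&\ \Longrightarrow\ P(j\notin F_{k_0}\mid\mathcal F)\le p^{-c},\\
\|a_j\|_{G_\nu}^2\ge Ch(\nu)&\ \Longrightarrow\ P(j\notin F_1\mid\mathcal F)\le p^{-2}.
\end{aligned}
$$
Use the second line with $\nu=1/b$, and note that $F_1\subseteq T$. With probability tending to one, every $j\notin T$ has $N\beta_j^2\le C\ell$.

Call a gene *detectable* if the premise of the first line holds for some $\nu\in\mathcal N$. Either $F_{k_0}\subseteq T$, or $|F_{k_0}|\le k_0-1<s/\log^2p$. So only $O_P(s/\log^2p)$ detectable genes lie outside $T$. They contribute $o_P(s/n)$ to $\|\beta_{T^c}\|^2$.

In the supercritical case, take the largest $\nu\in\mathcal N$. By (6), $h(\nu)\le(1+o(1))\nu t_*$, while $\|a_j\|_{G_\nu}^2\ge\nu N\tau$ on $S$. For small $\alpha$, every gene in $S\setminus T_0$ is detectable, which proves the claim.

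In the subcritical case, put $t=N\tau$. A minimizer in (8) is $O(\ell/b)$, so it can be rounded up to some $\nu\in\mathcal N$. Then $h(\nu)\le M(t)+\nu t+O(1)$ and $h(\nu)\asymp M(t)\asymp\ell$. An undetectable gene in $S\setminus T_0$ therefore has
$$N\beta_j^2\le(1+\alpha)h(\nu)-\nu t\le(1+C\alpha+o(1))M(t),$$
with $C$ independent of $\alpha$. There are at most $s-d$ such genes, and $\alpha$ is arbitrary. ∎

*Proof of Theorem 1.* Apart from $\hat\omega$, the final fit is scale equivariant, so we analyze it in the original units. On batch 3, put $\Delta=\hat\Sigma-\Sigma$ and $\zeta=\mathbf X^\top\epsilon/N$. Also put
$$U=S\cup T,\qquad\Pi=VV^\top,\qquad\rho=\sqrt{s/n}+\|\beta_{T^c}\|.$$
On the event of Lemma 5, the set $U$ takes at most $e^s$ values. So (F) gives $\|\Delta_{UU}\|+\|\zeta_U\|=O_P(\sqrt{s/n})$. Since $T\supseteq T_0$, we have $\|V_{T^c}\|=o(1)$ and $\|\Sigma_{T,T^c}\|=o(1)$. It follows that $\|\hat\Pi-\Pi\|=o_P(1)$ and
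$$\hat\beta^{\rm LS}-\beta_T=\hat\Sigma_{TT}^{-1}\big(\zeta_T+\hat\Sigma_{T,S\setminus T}\,\beta_{S\setminus T}\big)=\Sigma^{-1}\zeta_T+o_P(\rho).$$

Let $w=V\Theta^{-1}\gamma$ and $w'=V_T(V_T^\top V_T)^{-1}\Theta^{-1}\gamma=w+o(1)$. Then $\beta_T=(\Sigma_{TT}-I)w'$. Since $\hat\Pi$ commutes with $\hat\Sigma_{TT}$,
$$(I-\hat\Pi)\beta_T=(I-\hat\Pi)(\hat\Sigma_{TT}-I)\,(I-\hat\Pi)w'-(I-\hat\Pi)\Delta_{TT}w'.$$
The first term is $O(\|\Delta_{TT}\|^2)$ by Weyl's inequality and Davis–Kahan. So the whole expression equals $-(I-\Pi)(\Delta w)_T+o_P(\rho)$. Substituting into $\hat\beta=\hat\beta^{\rm LS}-(1-\hat\omega)(I-\hat\Pi)\hat\beta^{\rm LS}$ gives
$$
\hat\beta-\beta=-\beta_{T^c}+VL^{-1}V^\top\zeta_T+(I-\Pi)\{\omega\zeta+(1-\omega)\Delta w\}_T+o_P(\rho).\tag{10}
$$

In the subcritical case, the two middle terms are $O_P(\sqrt{s/n})=o_P(\sqrt R)$. Also $\|\beta_{T^c}\|_\Sigma^2=(1+o(1))\|\beta_{T^c}\|^2$. Lemma 5 gives the out-of-sample bound.

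In the supercritical case, $\beta_{T^c}$ is negligible. The entries of $\zeta$ and $\Delta w$ are uniformly $O_P(\sqrt{\log p/n})$. By Lemma 5, replacing $T$ by $S$ in (10) then costs $o_P(\sqrt{s/n})$. The two remaining terms are $\Sigma$-orthogonal. The projection of $X_S$ off $\operatorname{col}(V)$ is standard Gaussian and independent of $(\epsilon,X^\top w)$. Their squared $\Sigma$-norms therefore have the laws of
$$\frac{\|\epsilon\|^2}{N^2}\chi_d^2\qquad\text{and}\qquad\frac{\|\omega\epsilon+(1-\omega)\mathbf Xw\|^2}{N^2}\chi^2_{|S|-d}.$$
Now $w^\top\Sigma w=\kappa$ and $\omega^2\sigma^2+(1-\omega)^2\kappa=\sigma_*^2$. The sum is thus at most $R+o_P(s/n)$.

Finally, $\hat\beta-\beta$ has at most $2s$ nonzero entries. By (F), its two losses agree up to a factor $1+o_P(1)$. ∎

### A.3 The lower bound

We use a block prior, as in [6]. We then compare the truth with an independent posterior draw, a device familiar from all-or-nothing phenomena [17]. Fix a small $\alpha>0$.

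*Proof of Theorem 2, subcritical case.* Put $t=n\tau$.

**Step 1: the law of one row.** Let $K^t$ and $K^*$ attain $M(t)$ and $t_*$. Put $K=(1-\alpha^2)\{(1-\alpha)K^t+\alpha K^*\}$. For small $\alpha$, convexity gives
$$D_J(K)\le(1-\alpha^2)\ell,\qquad t+ct_*\le\operatorname{tr}K\le t_*,\qquad\gamma^\top K\gamma\ge(1-2\alpha)M(t).$$

Write $K=K_1+K_2$, where $K_1$ collects the eigenvalues of $J^{1/2}KJ^{1/2}$ above a large constant. Choose that constant so that $\log(1+k)\le\alpha^2k/2$ beyond it. Apply Lemma 2 to $K_1$ to obtain $u$. Then
$$
\tfrac12u^\top Ju+D_J(K_2)\le(1-\alpha^2/2)\ell,\qquad\|K_2\|=O(1),\qquad\|u\|^2+\|K_2\|_F^2=O(\ell).\tag{11}
$$
Let $\pi_0=N(u,K_2)$. Under $\pi_0$, we have $\|a\|^2=\operatorname{tr}K+O_P(\sqrt\ell)$ and $(\gamma^\top a)^2=(\gamma^\top u)^2+O_P(\sqrt\ell)$. Also $(\gamma^\top u)^2\ge\gamma^\top K\gamma-O(1)$. So the event
$$t\le\|a\|^2\le2t_*,\qquad(1-3\alpha)M(t)\le(\gamma^\top a)^2\le C\ell$$
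has probability tending to one. Let $\pi\le2\pi_0$ be the law conditioned on this event.

**Step 2: the prior.** Among the last $p-d$ genes, choose $s-d$ disjoint blocks of size $p_0=\lfloor p/s\rfloor$. Independently in each block $i$, draw a uniform location $j_i$ and a vector $a_i$ from $\pi$. Let $B$ have row $a_i^\top/\sqrt n$ at each $j_i$ and zeros elsewhere. Set
$$V=\begin{pmatrix}(I-B^\top B)^{1/2}\\ B\end{pmatrix}.$$
Since $\|B\|_F^2=O(sb/n)\to0$ and $\tau\to0$, this matrix satisfies A4.

**Step 3: the locations stay hidden.** Fix a block $i$ and condition on the other blocks. All bounds in this step are uniform in these choices.

Let $P_0$ be the law of the data when the row of block $i$ is set to zero in $B$. Let $\mathbf W$ stack the vectors of Proposition 1 for that model. It does not involve the columns in block $i$. Let $P_{j,a}$ be the true law when $(j_i,a_i)=(j,a)$. Let $\tilde P_{j,a}$ be obtained from $P_0$ by adding $\mathbf Wa/\sqrt n$ to column $j$.

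Put $v=a/\sqrt n$. Inserting this row changes the upper block of $V$ by $O(\|v\|^2)$ in Frobenius norm, because the square root is Lipschitz near $I$. Up to errors of that order, it changes $\operatorname{Cov}(X_j,X)$ by $v^\top\Theta V^\top$ and $\operatorname{Cov}(X_j,Y)$ by $v^\top L\gamma$. By Proposition 1, $\tilde P_{j,a}$ makes the same changes.

The two covariance matrices of $(X,Y)$ thus differ by $O(\|v\|^2)$ in Frobenius norm, and their eigenvalues are of order one. On the support of $\pi$,
$$\mathrm{KL}(P_{j,a}\,\|\,\tilde P_{j,a})\le Cn\|v\|^4\le Cb^2/n=o(\ell).$$
Put $P_j=\int P_{j,a}\,d\pi$ and $\tilde P_j=\int\tilde P_{j,a}\,d\pi_0$. The chain rule and data processing give
$$
\mathrm{KL}(P_j\,\|\,\tilde P_j)\le\log2+o(\ell)=o(\ell).\tag{12}
$$

Under $\tilde P_j$, given the rest of the data, column $j$ equals $\mu+(I+\Psi)^{1/2}g$. Here $g$ is standard Gaussian, $\mu=\mathbf Wu/\sqrt n$ and $\Psi=\mathbf WK_2\mathbf W^\top/n$. Hence
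$$\log\frac{d\tilde P_j}{dP_0}=\tfrac12\|\mu\|^2+D_I(\Psi)+\mu^\top(I+\Psi)^{1/2}g+\tfrac12(g^\top\Psi g-\operatorname{tr}\Psi).$$
By (F), $\mathbf W^\top\mathbf W/n\preceq(1+o(1))J$ except with probability $2e^{-\ell}$. On that event, (11) bounds the first two terms by $(1-\alpha^2/2+o(1))\ell$. The third term is Gaussian with variance $O(\ell)$. The fourth is controlled by Lemma 1(ii) and (iv), since $\|\Psi\|=O(1)$ and $\|\Psi\|_F^2=O(\ell)$. Therefore
$$\tilde P_j\Big\{\log\frac{d\tilde P_j}{dP_0}>(1-\alpha^2/4)\ell\Big\}\le e^{-c\ell}.$$

For any two laws $P,P'$ and any event $\mathcal E$,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(\mathcal E))},\qquad E_P\Big(\log\frac{dP}{dP'}\Big)_+\le\mathrm{KL}(P\|P')+1.$$
Apply both inequalities with (12). They show that $\Lambda_j=dP_j/dP_0$ is at most $e^{(1-\alpha^2/8)\ell}$, with $P_j$-probability tending to one.

The marginal density of the data relative to $P_0$ is $\bar\Lambda=\sum_j\Lambda_j/p_0$. Under the marginal law, $P(\bar\Lambda\le x)\le x$. Since $p_0\ge e^\ell/2$, the posterior probability $\Lambda_{j_i}/(p_0\bar\Lambda)$ of the true location tends to zero in mean. That mean equals the expected sum of the squared posterior probabilities.

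By Jensen's inequality, this expected sum can only decrease when we stop conditioning on the other blocks. Let primes denote an independent draw from the posterior given the data alone. We have shown that
$$
\max_iP(j_i=j_i')\to0.\tag{13}
$$

**Step 4: the loss.** Put $\beta_0=(\gamma^\top,0)^\top$ and $\delta=\beta-\beta_0$. The lower block of $\delta$ is $B\gamma$, and $(1-3\alpha)R\le\|B\gamma\|^2\le CR$. The upper block of $\delta$ and the vector $V^\top\delta$ both have norm
$$\|\gamma-(I-B^\top B)^{1/2}\gamma\|\le\|B^\top B\gamma\|=o(\sqrt R).$$
By (13),
$$E|\delta^\top\delta'|\le(C\ell/n)\sum_iP(j_i=j_i')+o(R)=o(R).$$

Take $\Gamma=I$ for the out-of-sample loss and $\Gamma=\hat\Sigma$ for the in-sample loss. In both cases $\mathcal L\ge\|\hat\beta-\beta\|_\Gamma^2$. By (F) and the bound on $V^\top\delta$,
$$\|\delta\|_\Gamma^2=(1+o_P(1))\|\delta\|^2,\qquad\delta^\top\Gamma\delta'=o_P(R).$$
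Let $\xi$ and $\xi'$ be the unit vectors along $\Gamma^{1/2}\delta$ and $\Gamma^{1/2}\delta'$. They are independent and identically distributed given the data, and $\xi^\top\xi'\to0$ in probability. For any unit vector $e$ computed from the data,
$$
E(e^\top\xi)^2\le E\big\|E(\xi\xi^\top\mid\text{data})\big\|_F\le\{E(\xi^\top\xi')^2\}^{1/2}\to0.\tag{14}
$$
Choose $e$ along $\Gamma^{1/2}(\hat\beta-\beta_0)$. Uniformly over estimators,
$$\mathcal L\ge\|\delta\|_\Gamma^2\{1-(e^\top\xi)^2\}\ge(1-3\alpha-o_P(1))R.$$
Since $\alpha$ is arbitrary, this proves the subcritical bound.

For the restricted estimators, repeat Steps 1–4 with $t=0$ and with $y$ removed from the data. Use $W=(I-L^{-1})V^\top X$, which has covariance $J_0$ and still satisfies $\operatorname{Cov}(W,X)=\Theta V^\top$. Then $M(0)\sim2\kappa\ell$. The vector $\Gamma^{1/2}(\hat\beta-\beta_0)$ lies in a space of dimension at most $d+1$ determined by $\mathbf X$. Apply (14) to an orthonormal basis of that space. The claim follows because $\kappa/\sigma_*^2=1+\kappa/\sigma^2$. ∎

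*Proof of Theorem 2, supercritical case.* Replacing $s$ by $\lfloor(1-\alpha)s\rfloor$ changes the supercritical expression in (4) by a factor $1-O(\alpha)$. We may therefore assume $\tau\le(1-\alpha)d/s$.

By the Schur–Horn theorem, there is a rank-$d$ projector on $\mathbb R^s$ with constant diagonal $d/s$. Let $V_0$ be an orthonormal basis of its range, placed on the first $s$ genes. Let $V_\perp$ complete it to a basis of those coordinates. Put $q=J^{-1}\gamma/\sigma_*$, so that $q^\top\gamma=\sigma_*$ and $q^\top Jq=1$.

For $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^{s-d}$, define
$$\gamma_x=\gamma+\frac{\sigma L^{-1/2}x_1}{\sqrt n},\qquad V_x=\Big(V_0+\frac{V_\perp x_2q^\top}{\sqrt n}\Big)E_x,\qquad E_x=\Big(I+\frac{\|x_2\|^2qq^\top}n\Big)^{-1/2}.$$
Write $\Sigma_x$ and $\beta_x$ for the resulting parameters. Then
$$\beta_x=\beta_0+\Phi x/\sqrt n+O(\|x\|^2/n),\qquad\Phi x=\sigma V_0L^{-1/2}x_1+\sigma_*V_\perp x_2,$$
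and $\|\Phi x\|^2_{\Sigma_0}=\sigma^2\|x_1\|^2+\sigma_*^2\|x_2\|^2$.

Give $x$ the prior $N(0,\lambda I)$, conditioned on the ball $\|x\|\le\varrho\sqrt s$. Here $\lambda$ is a large constant, and $\varrho\to\infty$ with $\varrho^3\sqrt{s/n}\to0$. Under this prior,
$$\|x\|=O_P(\sqrt s),\qquad\|V_\perp x_2\|_\infty/\sqrt n=O_P(\sqrt{\log s/n})=o_P(s^{-1/2}).$$
So the model belongs to $\mathcal P$ with probability tending to one.

Let $\Xi_x$ be the covariance of the first $s$ genes and $Y$, and let $\hat\Xi$ be its sample version. Since $\det\Xi_x$ is constant, the log likelihood ratio against $x=0$ is
$$
-\tfrac n2\operatorname{tr}\{(\Xi_x^{-1}-\Xi_0^{-1})\Xi_0\}-\tfrac n2\operatorname{tr}\{(\Xi_x^{-1}-\Xi_0^{-1})(\hat\Xi-\Xi_0)\}.\tag{15}
$$
Using $V_0^\top V_x=E_x$, the first trace equals
$$\operatorname{tr}\{(I-L^{-1})(\Theta-E_x\Theta E_x)\}+\frac{\|\beta_x-\beta_0\|^2_{\Sigma_0}}{\sigma^2}=\frac{\|x\|^2}n+O\Big(\frac{\|x\|^3}{n^{3/2}}\Big),$$
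because $q^\top J_0q+\sigma_*^2/\sigma^2=1$.

The matrix $V_x-V_0$ has rank at most one. So $\Xi_x^{-1}-\Xi_0^{-1}$ is a term linear in $x$ with nuclear norm $O(\|x\|/\sqrt n)$, plus a remainder with nuclear norm $O(\|x\|^2/n)$. Under the joint law of parameter and data, (F) gives $\|\hat\Xi-\Xi_0\|=O_P(\sqrt{s/n})$. Thus, uniformly on the ball, (15) equals
$$x^\top Z-\|x\|^2/2+o_P(s)$$
for a statistic $Z$ with $\|Z\|=O_P(\sqrt s)$.

Put $\lambda'=\lambda/(1+\lambda)$. The law $N(\lambda'Z,\lambda'I)$ gives the ball mass $1-o_P(1)$. The posterior is therefore at most $e^{o_P(s)}$ times this Gaussian law.

Take $\Gamma=\Sigma_0$ or $\Gamma=\hat\Sigma$, according to the loss. On the ball, $\Sigma_x=\Sigma_0+o(1)$, and the remainder in $\beta_x$ is $o(\sqrt R)$. With probability tending to one, for every value of $\hat\beta$, the set of $x$ with loss below $(1-\alpha)R$ lies in a translate of
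$$\{x:\ \|\Phi x\|_\Gamma^2\le(1-\alpha/2)nR\}.$$
Anderson's inequality [2] says that translating a symmetric convex set cannot increase its mass under a centered Gaussian law. Also $\Gamma=\Sigma_0+o_P(1)$ on the first $s$ coordinates. The Gaussian mass of the translate is thus at most
$$P\{(\lambda'-o(1))(\sigma^2\chi_d^2+\sigma_*^2\chi_{s-d}^2)\le(1-\alpha/2)nR\},$$
where the chi-square variables are independent. This is at most $e^{-cs}$ once $\lambda'>1-\alpha/4$. So the posterior probability of loss below $(1-\alpha)R$ tends to zero, uniformly over estimators. ∎

### A.4 The pilots

*Proof of Proposition 3.* All quantities are computed on batch 1.

(a) Use Fantope projection and selection, the first stage of SuffPCR. It maximizes $\operatorname{tr}(\hat\Sigma P)-\lambda\sum_{i,j}|P_{ij}|$ over $0\preceq P\preceq I$ with $\operatorname{tr}P=d$. By [21, Theorem 3.1], if $\lambda\ge\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$, the solution is within $4s\lambda/\lambda_{\min}(\Theta)$ of $VV^\top$ in Frobenius norm. Take $\lambda=C\sqrt{\log p/m}$, and let $\tilde V$ hold the $d$ leading eigenvectors of the solution. The claim follows from (F) and Davis–Kahan.

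(b) We threshold the Krylov sequence of partial least squares [12]. Let $\mathcal H$ keep the $\bar s$ entries of largest magnitude. Put $u_1=\mathcal H(\mathbf X^\top y/m)$ and $u_{k+1}=\mathcal H(\hat\Sigma u_k)$. For any $\bar s$-sparse $x'$,
$$\|\mathcal H(x)-x'\|\le2\max_{|U|\le2\bar s}\|(x-x')_U\|.$$
By (F) and induction, $u_k=\Sigma^k\beta+o_P(1)=VL^k\gamma+o_P(1)$ for $k\le d$. The Vandermonde determinant shows that $(L\gamma,\dots,L^d\gamma)$ has smallest singular value bounded away from zero. So an orthonormal basis of the span of $u_1,\dots,u_d$ is a valid pilot.

(c) Minimize $\max_{|U|\le2\bar s+1}\|(\hat\Sigma-\Sigma')_{UU}\|$ over matrices $\Sigma'=xI+E$, where $E\succeq0$ has rank at most $d$ and at most $\bar s$ nonzero rows. The true $\Sigma$ is feasible, and its criterion value is $o_P(1)$ by (F).

The difference between the minimizer and $\Sigma$ is a multiple of the identity outside a block of size $2\bar s$. Its norm is therefore attained on a principal submatrix of size at most $2\bar s+1$, and so is $o_P(1)$. By Davis–Kahan, the $d$ leading eigenvectors of the minimizer form a valid pilot. ∎
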